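\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{result}{Main Result}
\newcommand\E{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\IND{\mathbf{1}}
\newcommand\sS{\mathsf{S}}
\newcommand\R{\mathcal{R}}
\newcommand\tO{\tilde{\mathcal{O}}}
\newcommand\bs{\boldsymbol}
\DeclareMathOperator\anc{anc}
\DeclareMathOperator\old{old}
\DeclareMathOperator\pre{pre}
\DeclareMathOperator\law{law}
\DeclareMathOperator\Ent{Ent}
\DeclareMathOperator\TV{TV}
\DeclareMathOperator\KL{KL}

\begin{document}
\title{On learning the Whittle index policy with regret logarithmic in the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
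\maketitle

\begin{abstract}
A restless bandit with $n$ arms of $\sS$ states each has $\sS^n$ joint states. Existing regret bounds avoid this exponential, but they remain polynomial in $\sS$ because they pay for estimating the transition matrix of every arm. We show that the Whittle index policy can be learned without paying this cost. Suppose that one action restarts an arm, as in machine replacement and link scheduling, and that the passive sets of each arm belong to a family of at most $e^d$ sets. For any prior that is independent across arms, Thompson sampling has Bayesian regret $\tO(\mathrm{poly}(n,H)\sqrt{(d+\log\sS)K})$ over $K$ episodes of length $H$. For stochastically monotone arms $d=\log(\sS+1)$, so the regret is polynomial in the logarithm of the number of joint states. Under a regeneration condition, the same dependence on $\sS$ and on time holds for the average reward. No such guarantee is possible with respect to the optimal policy: with three monotone arms, every algorithm can be forced to incur regret $\Omega(\min\{\sqrt{\sS K},K^{2/3}\})$. Thus the Whittle index policy is an easier benchmark statistically as well as computationally.
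\end{abstract}

\section{Introduction}
Many scheduling problems, such as the maintenance of machines~\cite{glazebrook} and the sharing of a link among queues~\cite{borkar}, are modeled as restless bandits (RBs). Solving an RB exactly is intractable~\cite{PT}. The usual substitute is the Whittle index policy~\cite{whittle}, which gives a priority to every state of every arm and serves the arms with the highest priorities.

When the dynamics are unknown, this policy has to be learned. Akbarzadeh and Mahajan~\cite{AM} asked whether that can be done with a regret that scales to large systems. They measured regret against the Whittle index policy of the true model and showed that, for Thompson sampling, the number $\sS^n$ of joint states can be replaced by $n\sS$. Related bounds are available when passive arms are hidden~\cite{JT,JAT}, for rested arms~\cite{GGK}, and for a Lagrangian notion of regret~\cite{UCW}. Sample complexity is studied in~\cite{WZWX}, and \cite{review} is a recent survey.

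These analyses are tabular: the error in each row of each transition matrix is charged to the learner. Their bounds say nothing until time exceeds the number of states of an arm, and that number is very large when the state is a finely measured wear level or workload. For unstructured arms a factor $\sqrt{\sS}$ is unavoidable~\cite{GGK}. But the arms met in applications are structured. In both environments of~\cite{AM}, one action restarts the arm and the other lets it deteriorate. When the deterioration is stochastically monotone, the single-arm problem is solved by a threshold. Such structure is routinely used to compute indices~\cite{glazebrook,AMrestart}. We ask what it is worth for learning.

Two natural approaches do not give the answer. The first is to estimate the model under the monotonicity constraint. This is a nonparametric problem, and Theorem~\ref{thm:opt} below shows that any method accurate enough to compete with the optimal policy incurs regret of order $K^{2/3}$ when $\sS$ is large. The second is to use a bound in terms of the cardinality or VC dimension of the policy class, as in~\cite{KMN,JLRSS}. However, the class of monotone index policies has VC dimension at least $\sS$, already for two arms (Remark~\ref{rem:vc}).

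In this paper, we show that the relevant quantity is much smaller. It is the logarithm $d$ of the number of possible \emph{passive sets of a single arm}. With only this structure, unmodified Thompson sampling attains square-root regret with a logarithmic dependence on $\sS$. No smoothness, parametric form or gap between indices is assumed. Table~\ref{tab} compares the bounds. Our powers of $n$ and of the horizon are larger than the tabular ones, so the improvement concerns arms with many states.

\begin{table}[ht]
\centering
\caption{Dependence of Bayesian regret on $\sS$ and on time ($T$ steps or $K$ episodes), up to logarithms of time}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Arms & Benchmark & Regret\\
\midrule
\cite{AM} & restless, jointly ergodic & Whittle & at most $\sS\sqrt T$\\
\cite{GGK} & rested & optimal & between $\sqrt{\sS K}$ and $\sS\sqrt K$\\
Theorem~\ref{thm:ep} & monotone, restart & Whittle & at most $\sqrt{K\log\sS}$\\
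Theorem~\ref{thm:av} & monotone, restart, regenerative & Whittle & at most $\sqrt{T\log\sS}$\\
Theorem~\ref{thm:opt} & monotone, restart & optimal & at least $\min\{\sqrt{\sS K},K^{2/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

Our proof builds on the information-theoretic analysis of Russo and Van Roy~\cite{RVR} and on the use of compressed learning targets~\cite{DVR}. The applications of that method to reinforcement learning in~\cite{HL,MPZA} compress the model, whereas we compress the order of the indices. Chaining of mutual information appears in~\cite{AAV} and, for bandits, in~\cite{GROS}. Our arrays of potential states are a per-arm version of trajectory trees~\cite{KMN}. Guarantees that are insensitive to the number of states are known for birth-and-death processes~\cite{AGR}, and for auctions and Pandora's problem learned from samples of product distributions~\cite{GHTZ}. The new step here is to use independence of the arms to show that a fine detail of an index seldom changes a decision, whatever the path of any one arm. This makes every level of the chain equally cheap, even though the learner's own actions censor its data.

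Sec.~\ref{sec:model} describes the problem and Sec.~\ref{sec:alg} gives the algorithm and its regret bounds. Sec.~\ref{sec:analysis} contains the analysis, with the lemmas proved in the Appendix. Sec.~\ref{sec:ex} treats monotone arms, Sec.~\ref{sec:disc} gives lower bounds, and Sec.~\ref{sec:concl} concludes.

\paragraph*{Notation}
Superscripts index arms, bold letters collect all arms, and $[n]=\{1,\dots,n\}$. We write $\TV$, $\KL$, $\Ent$ and $I(\cdot\,;\cdot)$ for total variation distance, relative entropy, entropy and mutual information. Logarithms are natural unless a base is shown. The symbol $\tO$ hides logarithmic factors that do not involve $\sS$.

\section{Model, Problem Formulation and Results}\label{sec:model}
\subsection{Restless bandits}
There are $n\ge2$ arms. Arm $i$ has a state space $\mathcal S^i$ with at most $\sS$ elements and a known reward $r^i:\mathcal S^i\times\{0,1\}\to[0,1]$. Its initial law and its transition matrices $P^i(\cdot|\cdot,0)$, $P^i(\cdot|\cdot,1)$ form the parameter $\theta^i$. At each time the controller sees all states and activates exactly $m$ arms (action $1$). The arms start and move independently. The total reward $r_t$ at time $t$ lies in $[0,\alpha]$, where $\alpha=n$ in general and $\alpha=m$ if passive arms earn nothing. These are Models A and B of~\cite{AM}.

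An arm is a \emph{restart arm} if, under one known action, the law of the next state does not depend on the current state~\cite{AMrestart}. This law, and the transition matrix of the other action, are arbitrary and may be unknown. An arm is \emph{rested} if the passive action leaves its state unchanged. Any other arm is called \emph{general}.

\subsection{Whittle index policy}
Consider arm $i$ alone with reward $r^i(s,a)-\lambda a$, under the discounted or the average criterion. The \emph{passive set} $W^i_\lambda$ consists of the states where action $0$ is optimal. The arm is indexable if $W^i_\lambda$ grows with $\lambda$, and its Whittle index is $w^i_\theta(s)=\inf\{\lambda:s\in W^i_\lambda\}$, which we take to be finite. The policy with indices $w=(w^1,\dots,w^n)$ activates the $m$ arms whose current states have the largest indices. Ties are broken by arm number.

\begin{remark}
Our upper bounds use only that $w^i_\theta$ is a real-valued measurable function of $\theta^i$. They apply equally to approximate Whittle indices and to other per-arm index rules.
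\end{remark}

\subsection{The learning problem}
The parameters $\theta^1,\dots,\theta^n$ are drawn independently from known priors. We consider two criteria.

In the \emph{episodic} problem there are $K$ episodes of $H$ steps, each started from the initial laws. The return of an episode is $\sum_{t\le H}\gamma^{t-1}r_t$ for a fixed $\gamma\in(0,1]$. If $V_\theta$ is the expected return of the policy $w_\theta$ in model $\theta$, the regret is
\[
\R(K)=\E\Bigl[KV_\theta-\sum_{k=1}^K(\text{return of episode }k)\Bigr].
\]
In the \emph{average reward} problem, which is the one studied in~\cite{AM}, there is a single trajectory. If $J_\theta$ is the average reward of the policy $w_\theta$ in model $\theta$, the regret is
\[
\R_{\rm av}(T)=\E\Bigl[TJ_\theta-\sum_{t=1}^Tr_t\Bigr].
\]

\subsection{The main results}
\begin{result}
For restart arms with at most $e^d$ possible passive sets each, Thompson sampling satisfies
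\[
\R(K)=\tO\bigl(\alpha n^{5/2}H^5\sqrt{(d+\log\sS)K}\bigr).
\]
If the system regenerates with probability at least $\rho$ per step, a version with random episodes satisfies the same bound for $\R_{\rm av}(T)$, with $K=T$ and $H=\tO(\rho^{-2})$.
\end{result}
\begin{result}
The episodic bound fails for every algorithm if the benchmark is the optimal policy, or if general arms are allowed. The factor $\sqrt{dK}$ is necessary.
\end{result}
The precise statements are Theorems~\ref{thm:ep}--\ref{thm:nec}.

\section{Learning Algorithm for RB}\label{sec:alg}
\subsection{Assumptions on the unknown parameters}
\begin{assumption}\label{as:d}
For each $i$ there is a family of at most $e^d$ subsets of $\mathcal S^i$ that, for almost every $\theta^i$, contains $\{s:w^i_\theta(s)\le\lambda\}$ for all $\lambda\in\mathbb R$.
\end{assumption}
For an indexable arm these sets are the passive sets. The assumption always holds with $d=\sS\log2$. It holds with $d=\log(\sS+1)$ if the index is monotone in a fixed order on the states. The algorithm does not use $d$.

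The next assumption is needed only for the average reward problem.
\begin{assumption}\label{as:reg}
The system starts in a known joint state $\bs s^\circ$. There is a known $\rho>0$ such that $\bs P_\theta(\bs s^\circ|\bs s,\bs a)\ge\rho$ for all $\theta$, all $\bs s$ and all feasible $\bs a$.
\end{assumption}
It holds with $\rho=\varepsilon^n$ if every arm moves to a distinguished state with probability at least $\varepsilon$. This is the sufficient condition offered in~\cite{AM} for their assumption on the ergodicity coefficient $\lambda^*$. Like $1-\lambda^*$, the constant $\rho$ may be exponentially small in $n$.

\subsection{Priors and posterior updates}
Actions are chosen from observed data and independent randomization, so the likelihood is a product over arms. Hence the posterior remains a product, and its $i$-th factor is updated by Bayes' rule from the observations of arm $i$. Nothing else about the prior is used.

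\subsection{Thompson sampling}
Algorithm~\ref{alg} is the standard posterior sampling scheme~\cite{ORVR,JT,GGK}.

\begin{algorithm}[ht]
\caption{Thompson sampling of indices}\label{alg}
\begin{algorithmic}[1]
\FOR{episodes $k=1,2,\dots$}
\STATE For each arm $i$, draw $\theta^i_k$ from its posterior and compute $w^i_{\theta_k}$.
\STATE Follow the index policy $w_{\theta_k}$ until the episode ends, and update the posteriors.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the average reward problem the learner must choose when an episode ends. Episode lengths that depend on the sample can invalidate the usual analysis~\cite{OVR}. We avoid this with a Bayesian form of Nummelin splitting~\cite{nummelin}. Let $\pi_t\ge\rho$ be the posterior predictive probability that $\bs S_{t+1}=\bs s^\circ$, given all states and actions up to time $t$.

\emph{Splitting rule:} if $\bs S_{t+1}=\bs s^\circ$, start a new episode at time $t+1$ with probability $\rho/\pi_t$.

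\subsection{Regret bound}
Let $N$ be the largest of the following numbers over the arms: $H$ for a rested arm, $H(H+1)/2$ for a restart arm, and $2^H-1$ for a general arm. Set
\[
L=\lceil\log_2(n^2N^2K)\rceil,\qquad D=d+L+\log\sS .
\]
\begin{theorem}\label{thm:ep}
Under Assumption~\ref{as:d}, Algorithm~\ref{alg} satisfies
\[
\R(K)\le30\,\alpha H\,n^{5/2}N^2L\sqrt{DK}.
\]
\end{theorem}
\begin{theorem}\label{thm:av}
Let all arms be restart arms and let Assumptions~\ref{as:d} and~\ref{as:reg} hold. Define $N,L,D$ using $K=T$ and $H=1+\lceil\rho^{-2}\log(T/\rho^2)\rceil$. Then Algorithm~\ref{alg} with the splitting rule satisfies
\[
\R_{\rm av}(T)\le65\,\alpha H\,n^{5/2}N^2L\sqrt{DT}.
\]
\end{theorem}
See Sec.~\ref{sec:final} for the proofs. Theorem~\ref{thm:ep} requires no mixing assumption.

\begin{remark}\label{rem:vc}
The number $d$ can be exponentially smaller than the complexity of the policy class. Take two arms with states $[\sS]$, $m=1$, $w^2(s)=s$ and $w^1(s)=s\pm\frac13$ with arbitrary signs. Both indices are increasing, so $d=\log(\sS+1)$. Yet these $2^{\sS}$ policies realize every pattern of decisions on the states $(s,s)$. Our analysis exploits the fact that independent arms cannot often be found at many different such states.
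\end{remark}

\section{Regret Analysis}\label{sec:analysis}
We describe the true indices at resolutions $2^{-\ell}$, $\ell\le L$. Ignoring factors of $n$ and $N$, level $\ell$ has entropy about $2^\ell D$ and is needed with probability about $2^{-\ell}$. We show that its contribution to the regret is the square root of $K$ times the product of the two.

\subsection{Arrays of potential states}
We generate arm $i$ during an episode from an array $Y^i=(Y^i_v)_v$ with at most $N$ \emph{nodes}. The past actions of the arm determine the node $v$ that it \emph{visits}, and its state is then $Y^i_v$. Given $\theta$, the arrays are independent and are built as follows.
\begin{itemize}
\item \emph{Restart arm.} The nodes are the pairs $(b,t)$ with $1\le b\le t\le H$. The arm visits $(b,t)$ at time $t$ if its last restart action was at time $b-1$, with $b=1$ if there was none. The columns $(Y^i_{(b,t)})_{t\ge b}$ are independent Markov chains driven by the other action. They start from the initial law if $b=1$ and from the restart law otherwise. Put $\anc(b,t)=\{(b,t'):t'<t\}$ and $\old(b,t)=\{(b',t'):b'<b\}$.
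\item \emph{Rested arm.} The node is the number of past activations and the array is one Markov chain. Put $\anc(v)=\{0,\dots,v-1\}$ and $\old(v)=\emptyset$.
\item \emph{General arm.} The node is the word of past actions, and each entry is drawn from the entry of its parent using the last action. Let $\anc(v)$ be the set of proper prefixes of $v$, and put $\old(v)=\emptyset$.
\end{itemize}
Let $\pre(v)=\old(v)\cup\anc(v)$. Three facts follow from the construction.
\begin{itemize}
\item[(F1)] If $v$ is visited, then the set of nodes visited before $v$ contains $\anc(v)$ and is contained in $\pre(v)$.
\item[(F2)] Given $\theta$, $Y^i_{\old(v)}$ is independent of $(Y^i_{\anc(v)},Y^i_v)$.
\item[(F3)] Either $\pre(v)=\emptyset$, or $\pre(v)=\pre(v')\cup\{v'\}$ for some node $v'$.
\end{itemize}
For the analysis, draw once and for all two further copies $G$ and $G^*$ of the arrays of all arms. Given $\theta$, they are independent of each other and of everything else.

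\subsection{Summaries of the indices}
Let $\nu^i_\theta$ be the law of $w^i_\theta(Y^i_v)$ given $\theta$, averaged uniformly over the nodes $v$ of arm $i$. Let $\bar\nu^i$ be its prior mean. The $u$-quantile of a law $\nu$ is $\inf\{x:\nu(-\infty,x]\ge u\}$.

Take the $j2^{-L}$-quantiles of all the $\bar\nu^i$, for $1\le j<2^L$. These points, and the open intervals into which they cut $\mathbb R$, are called \emph{cells}. The cells are deterministic and there are at most $2n2^L\le e^{2L}$ of them. Every open cell has mass at most $2^{-L}$ under every $\bar\nu^i$.

At level $\ell\in[L]$, each arm $i$ \emph{announces} the $2^\ell$ cells that contain the $j2^{-\ell}$-quantiles of $\nu^i_\theta$, $j\in[2^\ell]$. Sort the $n2^\ell$ announcements, with repetitions, and \emph{mark} the cells in positions $n,2n,\dots,n2^\ell$. The \emph{level-$\ell$ blocks} are the cells marked at levels up to $\ell$, together with the maximal intervals that remain. The latter are called \emph{gaps}. Level-$\ell$ blocks refine level-$(\ell-1)$ blocks.

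The \emph{summary} $Z_\ell$ consists of
\begin{itemize}
\item the announcements at levels up to $\ell$;
\item for each arm $i$ and state $s$, the level-$\ell$ block containing $w^i_\theta(s)$;
\item the array $G^*$ and the cell containing the index of each of its entries.
\end{itemize}
The last item is used only for Theorem~\ref{thm:av}. Note that $Z_\ell$ determines $Z_{\ell-1}$. Put $\eta_\ell=\min\{1,4n^2N^22^{-\ell}\}$, so that $\eta_1=1$.

\begin{lemma}\label{lem:sum}
Under Assumption~\ref{as:d}:
\begin{enumerate}
\item Each event $\{Z_\ell=z\}$ is an intersection over $i$ of events that depend only on $(\theta^i,G^{*i})$.
\item Every level-$\ell$ gap $\Lambda$ satisfies $\sum_i\nu^i_\theta(\Lambda)\le2n2^{-\ell}$.
\item $\eta_\ell\Ent(Z_\ell,G)\le17n^3N^2D$.
\item Under the prior, the probability that two entries of $Y$ from different arms have true indices in the same open cell is at most $1/K$. For the same level-$L$ gap, it is at most $2/K$.
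\end{enumerate}
\end{lemma}

\subsection{Regret decomposition}
To prove both theorems together, we work in a slightly wider setting. A \emph{run} of a policy on an array is the resulting sequence of states and actions, up to time $H$. It may be stopped earlier by a rule that depends on the past episodes, on the run so far and on independent coins $\xi$. The \emph{payoff} $f(Z_1,\text{run})\in[0,F]$ is any function, and may also depend on the past episodes.

Fix episode $k$ and write $\PR_k,\E_k$ for conditioning on the past episodes. Let $Y$ be its array, $w=w_\theta$ and $w'=w_{\theta_k}$. Let $Z'_\ell$ be the summaries of $\theta_k$, formed with an auxiliary array drawn from $\theta_k$. Under $\PR_k$, the pair $(Z'_L,w')$ has the law of $(Z_L,w)$ and is independent of $(Y,\xi)$. The triples $(\theta^i,(G^i,G^{*i}),Y^i)$ are independent across arms. Define
\[
\Delta_k=\E_k\bigl[f(Z_1,\text{run of }w\text{ on }Y)-f(Z_1',\text{run of }w'\text{ on }Y)\bigr].
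\]

A run has a \emph{level-$\ell$ clash} if at some time the indices of two different arms lie in the same level-$\ell$ block, and this block is not a marked one-point cell. Until the first clash, $Z_\ell$ determines the order of the current indices, ties included, and hence the actions. Therefore
\[
g_\ell(Z_\ell,Y)=f(Z_1,\text{run})\,\IND\{\text{no level-}\ell\text{ clash}\}
\]
is the same for all indices compatible with $Z_\ell$. (We suppress $\xi$ from the notation.) A level-$\ell$ clash is also a level-$(\ell-1)$ clash. So, with $g_0=0$, the increment $\varphi_\ell=g_\ell-g_{\ell-1}$ is a function of $(Z_\ell,Y)$ with values in $[0,F]$.

The second payoff in $\Delta_k$ is at least $g_L(Z_L',Y)$. The first equals $g_L(Z_L,Y)$ unless there is a level-$L$ clash. Thus
\begin{equation}\label{eq:dec}
\Delta_k\le F\,\PR_k(\text{the run of }w\text{ has a level-}L\text{ clash})
+\sum_{\ell=1}^L\underbrace{\E_k\bigl[\varphi_\ell(Z_\ell,Y)-\varphi_\ell(Z'_\ell,Y)\bigr]}_{=:\Delta_{k,\ell}} .
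\end{equation}

\subsection{Bounding individual terms}
Let $O_k$ consist of $\theta_k$, the coins and the trajectory of episode $k$. Let $I_{k,\ell}$ be the mutual information between $(Z_\ell,G)$ and $O_k$ under $\PR_k$.

Fix an arm $i$ and a node $v$. Let $U=Y^i_{\anc(v)}$, and let $\mathcal E$ be the event that the learner's run visits $v$. For a finite-valued random variable $B$, define under $\PR_k$
\[
\delta_B(b,u)=\TV\bigl(\law(Y^i_v\mid B=b,U=u),\ \law(Y^i_v\mid U=u)\bigr),
\]
with $\delta_B(b,u)=0$ if $\PR_k(B=b,U=u)=0$. The first lemma says that if the summary helps to predict the entries the learner sees, then the episode is informative.

\begin{lemma}\label{lem:info}
For $B=(Z_\ell,G^i_{\old(v)})$ and for $B=G^i_{\old(v)}$,
\[
\sum_{b,u}\PR_k(B=b)\,\PR_k(\mathcal E,U=u)\,\delta_B(b,u)^2\le11\,I_{k,\ell}.
\]
\end{lemma}
The second lemma is the main step. Its factor $\sqrt{\eta_\ell}$ offsets the growth of the entropy with $\ell$.
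\begin{lemma}\label{lem:level}
$\Delta_{k,\ell}\le2FnN\sqrt{11\,\eta_\ell I_{k,\ell}}$.
\end{lemma}
See the Appendix for the proofs.

\subsection{Obtaining the final bound}\label{sec:final}
\begin{proposition}\label{prop}
$\sum_{k=1}^K\E[\max\{\Delta_k,0\}]\le30\,F\,n^{5/2}N^2L\sqrt{DK}$.
\end{proposition}
\begin{proof}
The pair $(Z_\ell,G)$ does not change with $k$, so the chain rule gives $\sum_k\E I_{k,\ell}\le\Ent(Z_\ell,G)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sum}.3,
\begin{equation}\label{eq:chain}
\sum_{k=1}^K\E\sqrt{\eta_\ell I_{k,\ell}}\le\sqrt{17n^3N^2DK}.
\end{equation}
A level-$L$ clash occurs in a gap or in an open cell. By Lemma~\ref{lem:sum}.4, the first term of~\eqref{eq:dec} therefore contributes at most $3F$ over all episodes. By Lemma~\ref{lem:level} and~\eqref{eq:chain}, the other terms contribute at most $2\sqrt{187}\,Fn^{5/2}N^2L\sqrt{DK}$. Finally, $2\sqrt{187}<28$ and $n^{5/2}>3$.
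\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ep}]
Use no stopping, let $f$ be the return and let $F=\alpha H$. Then $\R(K)=\sum_k\E\Delta_k$, and Proposition~\ref{prop} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:av}]
Let the algorithm continue beyond time $T$. Given all that the learner has seen or drawn, each step ends the episode with probability exactly $\rho$. Given $\theta$ as well, this probability is at least $\rho^2$. Completing the episode in progress at time $T$ thus changes the regret by at most $\alpha/\rho$. At most $T$ episodes start by time $T$, and whether episode $k$ does so is determined by the past episodes.

Fix $k$, and let $\tau'$ and $r_t'$ be the length and the rewards of this episode. Let $\tau$ and $r_t$ be those of an imagined episode that follows $w_\theta$, with the splitting rule applied to its own trajectory. By Assumption~\ref{as:reg}, the policy $w_\theta$ has a bounded solution of its average reward Bellman equation. The imagined episode begins and ends at $\bs s^\circ$, so optional stopping gives $\E_k\sum_{t\le\tau}(r_t-J_\theta)=0$.

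For $j\in[0,\alpha]$ put
\[
f_j=\alpha H+\sum_{t\le\tau\wedge H}(r_t-j)\in[0,2\alpha H],
\]
and define $f'_j$ in the same way from the learner's run. Both $(\tau-H)^+$ and $(\tau'-H)^+$ have mean at most $(1-\rho^2)^H/\rho^2\le1/T$. Hence
\begin{equation}\label{eq:av}
\E_k\sum_{t\le\tau'}(J_\theta-r'_t)\le\E_k[f_{J_\theta}-f'_{J_\theta}]+2\alpha/T .
\end{equation}

Next we replace $J_\theta$ by a function of $Z_1$. On $G^*$, run without stopping the policy that ranks arms by the cells of their indices, with ties broken by arm number. Let $\hat J$ be its reward at time $H$. This is the run of $w_\theta$ unless two arms share an open cell. Moreover, the law at time $H$ of the run of $w_\theta$ is within $(1-\rho)^{H-1}\le1/T$ of stationarity in total variation. By Lemma~\ref{lem:sum}.4,
\[
\E\bigl|\E[\hat J\mid\theta]-J_\theta\bigr|\le2\alpha/T .
\]
Given $\theta$, the variable $\hat J$ is independent of the past episodes and of both runs. Replacing $J_\theta$ by $\hat J$ on the right of~\eqref{eq:av} therefore costs at most $2\alpha H$ over all episodes.

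Let $\hat J'$ be the same function of $Z_1'$. For the payoff $f_{\hat J}$, with $F=2\alpha H$,
\[
\E_k[f_{\hat J}-f'_{\hat J}]=\Delta_k+\E_k[(\hat J-\hat J')(\tau'\wedge H)].
\]
Given $\hat J'$, the length $\tau'$ is geometric with parameter $\rho$. Since $\hat J'$ has the law of $\hat J$, the last term is the covariance of $\hat J$ and $\tau'\wedge H$. These are functions of $Z_1$ and $O_k$ respectively, so Pinsker's inequality bounds the covariance by $\alpha H\sqrt{I_{k,1}/2}$. Proposition~\ref{prop} and~\eqref{eq:chain} now give
\[
\R_{\rm av}(T)\le\frac\alpha\rho+2\alpha+2\alpha H+60\,\alpha Hn^{5/2}N^2L\sqrt{DT}+3\,\alpha Hn^{3/2}N\sqrt{DT}.
\]
The claim follows because $1/\rho\le H$ and $n\ge2$.
\end{proof}

\section{Examples}\label{sec:ex}
Let the states be totally ordered. A transition matrix is \emph{stochastically monotone} if it maps monotone functions to monotone functions of the same direction. We call a restart arm \emph{monotone} if its reward under the restart action is constant, while under the other action its reward is nonincreasing and its transition matrix is stochastically monotone.

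If the active action restarts, this is the machine maintenance model (Environment~A) of~\cite{AM}. If the passive action restarts, it describes their link scheduling problem (Environment~B), in which queues with i.i.d.\ arrivals are emptied when served. We call a rested arm monotone if its passive reward is zero, its active reward is nondecreasing and its active transition matrix is stochastically monotone.

\begin{corollary}\label{cor}
Use the Whittle index with discount $\gamma<1$, and let the prior be supported on monotone arms.
\begin{enumerate}
\item For restart arms, $\R(K)=\tO(\alpha n^{5/2}H^5\sqrt{K\log(\sS+1)})$.
\item For rested arms with $m=1$, the regret with respect to the optimal policy is at most $\tO(n^{5/2}H^3\sqrt{K\log(\sS+1)})+K\gamma^H/(1-\gamma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $\lambda$. For a monotone restart arm, value iteration shows that the single-arm value function is nonincreasing. The $Q$-value of restarting is constant in the state and the other $Q$-value is nonincreasing. So $W_\lambda$ is an initial segment if the active action restarts, and a final segment otherwise. For a monotone rested arm the value function is nonnegative and nondecreasing, and $W_\lambda$ is the initial segment on which it vanishes. In each case the index is monotone in a fixed direction, so Theorem~\ref{thm:ep} applies with $d=\log(\sS+1)$. In the rested case the index policy is optimal for the infinite horizon~\cite{gittins}, and truncation loses at most $\gamma^H/(1-\gamma)$ per episode.
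\end{proof}

If each restart arm has a distinguished state reached with probability at least $\varepsilon$, relative value iteration converges and the same argument applies to the average reward index. Theorem~\ref{thm:av} then holds with $d=\log(\sS+1)$.

The prior has to respect the structure. An unconstrained Dirichlet prior on restart arms gives only $d=\sS\log2$. Even then, our bounds grow as $\sqrt{\sS}$ rather than $\sS$.

\section{Discussion}\label{sec:disc}
\subsection{Regret with respect to the optimal policy}
In~\cite{AM} the Whittle benchmark is chosen for computational reasons, and it is observed there that the tabular analysis would give the same bound against the optimal policy. For structured arms the two benchmarks separate. Let $\R^*(K)$ be the episodic regret with $V_\theta$ replaced by the optimal expected return. In this section returns are undiscounted, and indices may be computed with any discount factor $\beta\in(0,1)$.

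\begin{theorem}\label{thm:opt}
Let $n=3$, $m=1$ and $H=2$. For all $\sS\ge4$ and $K\ge1$ there is a product prior on monotone restart arms under which every algorithm has
\[
\R^*(K)\ge\frac1{256}\sqrt{K\min\{\sS-3,\lfloor K^{1/3}\rfloor\}}.
\]
\end{theorem}
For the same prior, Theorem~\ref{thm:ep} gives $\R(K)=\tO(\sqrt{K\log\sS})$. In the construction, the optimal policy uses the state of arm 3 to choose between arms 1 and 2, and monotonicity does not restrict how it does so. An index policy never ranks two arms by looking at a third.

\subsection{Necessity of the other ingredients}
\begin{theorem}\label{thm:nec}
Let $n=2$ and $m=1$.
\begin{enumerate}
\item For $H=2$ and every integer $1\le M\le K$, there is a product prior on indexable restart arms, with $\sS=M+3$ and $d=(M+1)\log2$, under which every algorithm has $\R(K)\ge\sqrt{MK}/64$.
\item For every $H\ge3$, there is a product prior on indexable general arms, with $\sS\le2^H$ and $d\le2H$, under which every algorithm has $\R(K)\ge K/2$ for all $K\le2^{H-3}$.
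\end{enumerate}
\end{theorem}
Both theorems are proved in the Appendix. Part 1 shows that the dependence of Theorem~\ref{thm:ep} on $d$ and $K$ is optimal up to logarithms. Part 2 shows that, for general arms, its exponential dependence on $H$ cannot be removed.

\section{Conclusion}\label{sec:concl}
For restless bandits with restarts, the cost of learning the Whittle index policy is governed by the number of passive sets that an arm can have. For monotone arms, Thompson sampling attains square-root regret with a logarithmic dependence on the number of states, which no algorithm can do against the optimal policy. Our guarantees are Bayesian and use independence of the priors. We have not optimized the powers of $n$ and $H$. We also do not know whether the joint regeneration condition in Theorem~\ref{thm:av} can be replaced by per-arm mixing at a cost polynomial in $n$.

\appendix
\subsection{Properties of the summaries (Lemma~\ref{lem:sum})}
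1) The value $z$ specifies all announcements, and hence the blocks. With the blocks fixed, each remaining requirement concerns a single arm.

2) The level-$\ell$ announcements lying in a gap $\Lambda$ occupy consecutive positions, none of which is a multiple of $n$. So there are fewer than $n$ of them. Suppose that $c_i$ come from arm $i$. The set of $u\in(0,1]$ for which the $u$-quantile of $\nu^i_\theta$ lies in $\Lambda$ is an interval of length $\nu^i_\theta(\Lambda)$. It contains exactly $c_i$ multiples of $2^{-\ell}$. Thus $\nu^i_\theta(\Lambda)\le(c_i+1)2^{-\ell}$, and we sum over $i$.

3) There are fewer than $n2^{\ell+1}$ announcements, each of entropy at most $2L$. There are fewer than $2^{\ell+1}$ marked cells. Given them, the blocks of the states of an arm are determined by two sets per marked cell: the states with index below the cell, and the states with index below or in it. Both belong to the family of Assumption~\ref{as:d}. The arrays $G$ and $G^*$, with the cells of $G^*$, have entropy at most $2nN(L+\log\sS)$. Hence
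\[
\Ent(Z_\ell,G)\le n2^{\ell+2}(d+L)+2nN(L+\log\sS).
\]
Multiplying by $\eta_\ell$ gives at most $16n^3N^2D+2nND\le17n^3N^2D$.

4) Fix one of the at most $nN$ entries. Under the prior, the other arms are independent of it. If its index lies in an open cell, the expected number of their entries in that cell is at most $nN2^{-L}$. For gaps, condition on $\theta$ and use part 2, which gives $2nN2^{-L}$. A union bound and $2^L\ge n^2N^2K$ complete the proof. \qed

\subsection{Information in an episode (Lemma~\ref{lem:info})}
All laws are taken under $\PR_k$. Write $I=I_{k,\ell}$ and $\delta=\delta_B$, and drop the superscript $i$.

\emph{Step 1: change of measure.} The quantity $\IND_{\mathcal E}\delta(B,U)^2\in[0,1]$ is a function of $(B,O_k)$, because $U$ is observed on $\mathcal E$. The sum in the lemma is its mean under the product $\mu_0$ of the marginals of $B$ and $O_k$. Let $\mu_1$ be their joint law. The densities satisfy $\mu_0\le2\mu_1+2(\sqrt{\mu_0}-\sqrt{\mu_1})^2$, and $\int(\sqrt{\mu_0}-\sqrt{\mu_1})^2\le\KL(\mu_1\|\mu_0)\le I$. So the sum is at most
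\begin{equation}\label{eq:com}
2\,\E_k[\IND_{\mathcal E}\delta(B,U)^2]+2I .
\end{equation}

\emph{Step 2: four predictions.} On $\mathcal E$, let $O^-$ consist of $\theta_k$, $\xi$ and the run up to the moment just before $v$ is first read. Off $\mathcal E$, give it a dummy value. On $\mathcal E$ consider
\[
p_1=\law(Y_v|B,U),\quad p_2=\law(Y_v|B,O^-),\quad p_3=\law(Y_v|O^-),\quad p_4=\law(Y_v|U).
\]
Both $O^-$ and, on $\mathcal E$, the entry $Y_v$ are functions of $O_k$. By the chain rule,
\[
\E_k[\IND_{\mathcal E}\KL(p_2\|p_3)]\le I(B;O_k)\le I .
\]

\emph{Step 3: removing the rest of the run.} If $v=(b,t)$ belongs to a restart arm, let $O^0$ consist of $\theta_k$, $\xi$ and the run through time $b-1$. Otherwise let $O^0=(\theta_k,\xi)$.

By Lemma~\ref{lem:sum}.1, the arrays of different arms are independent given $(B,\theta_k,\xi)$. Conditioning on an initial segment of the run amounts to fixing the visited entries of each arm. On $\mathcal E$, the entries of arm $i$ fixed by $O^-$ are exactly those fixed by $(O^0,U)$. Therefore $p_2=\law(Y_v|B,O^0,U)$ on $\mathcal E$. Dropping the indicator gives
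\[
\E_k[\IND_{\mathcal E}\KL(p_2\|p_1)]\le I(Y_v;O^0\mid B,U)\le I(B,U,Y_v;O^0).
\]
The variable $O^0$ depends on the array of arm $i$ only through $Y_{\old(v)}$. By (F2), given $\theta$, the pair $(B,O^0)$ is independent of $(U,Y_v)$ and also of $(G_{\anc(v)},G_v)$, and these two have the same law. So the last term equals $I(B,G_{\anc(v)},G_v;O^0)\le I$. The same argument with $B$ omitted gives $\E_k[\IND_{\mathcal E}\KL(p_3\|p_4)]\le I$.

Finally, $\delta(B,U)=\TV(p_1,p_4)$. The triangle inequality and Pinsker's inequality give $\E_k[\IND_{\mathcal E}\delta(B,U)^2]\le\frac32\cdot3I$. Substituting in~\eqref{eq:com} yields $11I$. \qed

\subsection{Bound on one level (Lemma~\ref{lem:level})}
Write $Z=Z_\ell$, $\varphi=\varphi_\ell$, $\eta=\eta_\ell$ and $I=I_{k,\ell}$. All laws are taken under $\PR_k$.

\emph{Step 1: a coupling.} Draw $(Z,w)$ from its joint law, and draw coins $\xi$. Given $Z$, independently of $(w,\xi)$ and independently across arms, we build three arrays $\hat X^i$, $X^i$ and $\tilde X^i$. Nodes are treated in an order in which $\pre(v)$ precedes $v$. Given everything drawn so far, the three entries at $v$ have the laws
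\begin{align*}
\hat X^i_v&\sim\law\bigl(Y^i_v\mid Y^i_{\anc(v)}=\hat X^i_{\anc(v)}\bigr),\\
X^i_v&\sim\law\bigl(Y^i_v\mid Z,\ Y^i_{\pre(v)}=X^i_{\pre(v)}\bigr),\\
\tilde X^i_v&\sim\law\bigl(Y^i_v\mid Y^i_{\pre(v)}=\tilde X^i_{\pre(v)}\bigr).
\end{align*}
Each of the last two is maximally coupled with the first.

By (F3), on every set $\pre(v)\cup\{v\}$ the array $X^i$ has the law of $Y^i$ given $Z$, and $\tilde X^i$ has the law of $Y^i$. By (F1), any run reads arm $i$ within one such set. By Lemma~\ref{lem:sum}.1, the $Y^i$ are independent given $Z$. Each $\tilde X^i$ is independent of $(Z,w,\xi)$ and of the other arms. It follows that the run of $w$ on $\tilde X$ has the law of the learner's run, and that
\[
\Delta_{k,\ell}=\E[\varphi(Z,X)-\varphi(Z,\tilde X)].
\]

\emph{Step 2: the increment is rarely nonzero.} For $\ell=1$ let $\mathcal C$ be the sure event. For $\ell\ge2$ let $\mathcal C$ be the event that $Z$ places two entries of $X$ from different arms in the same level-$(\ell-1)$ gap. If $\ell\ge2$ and $\varphi(Z,X)>0$, the run has a clash at level $\ell-1$ but none at level $\ell$. A clash in a marked cell would persist at level $\ell$, so this clash is in a gap. In all cases, $\varphi(Z,X)\le F\IND_{\mathcal C}$.

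Let $\mathcal G^i$ be generated by $Z,w,\xi$ and the three arrays of arm $i$. We claim that
\begin{equation}\label{eq:rare}
\PR(\mathcal C\mid\mathcal G^i)\le\eta\qquad\text{for every }i .
\end{equation}
Let $\ell\ge2$. In any pair of different arms, at least one is not arm $i$; call it the second. There are at most $nN$ choices for the entry of the first arm. Condition on this entry too, and suppose that it lies in the gap $\Lambda$. Each entry $X^j_v$ of an arm other than $i$ and the first arm still has the law of $Y^j_v$ given $Z$. By Lemma~\ref{lem:sum}.2, the expected number of such entries in $\Lambda$ is at most
\[
N\,\E_k\Bigl[\sum_j\nu^j_\theta(\Lambda)\Bigm|Z\Bigr]\le4nN2^{-\ell}.
\]
A union bound proves~\eqref{eq:rare}.

\emph{Step 3: the first disagreement.} For an arm $i$ and a node $v$, define three events:
\begin{itemize}
\item $\tilde{\mathcal E}_{i,v}$: the run of $w$ on $\tilde X$ visits node $v$ of arm $i$;
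\item $\mathcal A_{i,v}$: the three arrays of arm $i$ agree on $\anc(v)$;
\item $\mathcal D_{i,v}$: they do not all agree at $v$.
\end{itemize}
If the arrays agree at every node visited by the run of $w$ on $\tilde X$, then the run of $w$ on $X$ is the same, and $\varphi(Z,X)=\varphi(Z,\tilde X)$. Otherwise, by (F1), all three events hold at a first visited disagreement. Since $\varphi\ge0$,
\begin{equation}\label{eq:first}
\Delta_{k,\ell}\le F\sum_{i,v}\PR\bigl(\mathcal C\cap\tilde{\mathcal E}_{i,v}\cap\mathcal A_{i,v}\cap\mathcal D_{i,v}\bigr).
\end{equation}

Fix $(i,v)$ and drop it from the events. Let $q=\PR(\tilde{\mathcal E}\mid\mathcal G^i)$. By (F1), $q$ is a function of $(w,\xi,\tilde X^i_{\pre(v)})$. By~\eqref{eq:rare},
\[
\PR(\mathcal C\cap\tilde{\mathcal E}\mid\mathcal G^i)\le\min\{\eta,q\}\le\sqrt{\eta q}.
\]
Let $\hat U=\hat X^i_{\anc(v)}$, $B_1=(Z,G^i_{\old(v)})$ and $B_2=G^i_{\old(v)}$. By (F2), replacing $Y^i_{\old(v)}$ by $G^i_{\old(v)}$ does not change the joint law with $(Z,U,Y^i_v)$. So on $\mathcal A$, given $Z,w,\xi$ and the arrays on $\pre(v)$, the event $\mathcal D$ has probability at most $\delta_1+\delta_2$, where
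\[
\delta_1=\delta_{B_1}\bigl((Z,X^i_{\old(v)}),\hat U\bigr),\qquad
\delta_2=\delta_{B_2}\bigl(\tilde X^i_{\old(v)},\hat U\bigr).
\]
The term $(i,v)$ of~\eqref{eq:first} is therefore at most $\sqrt\eta\;\E[\IND_{\mathcal A}\sqrt q\,(\delta_1+\delta_2)]$.

\emph{Step 4: decoupling.} Let $\bar q(u)=\PR_k(\mathcal E\mid U=u)$. By Step 1, $\bar q(u)=\E[q\mid\tilde X^i_{\anc(v)}=u]$. On $\mathcal A$ we have $\hat U=\tilde X^i_{\anc(v)}$. With the convention $0/0=0$, the Cauchy--Schwarz inequality gives, for $j=1,2$,
\[
\bigl(\E[\IND_{\mathcal A}\sqrt q\,\delta_j]\bigr)^2\le
\E\biggl[\frac{q}{\bar q(\tilde X^i_{\anc(v)})}\biggr]\;\E\bigl[\bar q(\hat U)\,\delta_j^2\bigr].
\]
The first factor is at most $1$. By construction, $\hat U$ has the law of $U$ and is independent of $(Z,X^i_{\old(v)},\tilde X^i_{\old(v)})$. Also, $(Z,X^i_{\old(v)})$ has the law of $B_1$, and $\tilde X^i_{\old(v)}$ has the law of $B_2$. So the second factor is exactly the sum in Lemma~\ref{lem:info} for $B_j$, and is at most $11I$.

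Each of the at most $nN$ terms in~\eqref{eq:first} is thus at most $2\sqrt{11\eta I}$. \qed

\subsection{Lower bounds (Theorems~\ref{thm:opt} and~\ref{thm:nec})}
\subsubsection{A testing bound}
We use Assouad's method~\cite{tsybakov}. Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs, where $M\le K$, and put $\epsilon=\frac1{16}\sqrt{M/K}$. Suppose that $H=2$ and that one arm starts each episode at a uniform state $x\in[M]$. Suppose also that $\sigma_x$ affects only the passive transition out of $x$, and that the relative entropy between its two versions is at most $64\epsilon^2$.

Fix the other signs and any algorithm. By the chain rule, the laws of the history before episode $k$ under $\sigma_x=\pm1$ have relative entropy at most $(K/M)64\epsilon^2=1/4$. Their total variation distance is then less than $1/2$. So in every episode, a guess of $\sigma_x$ for the current initial state $x$ is wrong with probability at least $1/4$.

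\subsubsection{Proof of Theorem~\ref{thm:opt}}
Let $M=\min\{\sS-3,\lfloor K^{1/3}\rfloor\}$, so that $\epsilon\le1/(16M)$. Each state has a cost $c(s)\in[0,4]$, and $r^i(s,0)=1-c(s)/4$, $r^i(s,1)=1$. The active action restarts an arm from its initial law. The passive dynamics are as follows.
\begin{itemize}
\item Arm 1 starts in a state of cost $1$ and moves to an absorbing state of cost $2$.
\item Arm 2 starts in a state of cost $1$. With probability $1/2$ it stays, and otherwise it moves to an absorbing state of cost $4$.
\item Arm 3 has states $1<\dots<M<y_0<y_2<y_4$. The states in $[M]$ cost $0$ and $y_c$ costs $c$. It starts uniformly on $[M]$. With $p_x=(1+x/M)/8$, it moves from $x$ to $y_0,y_2,y_4$ with probabilities $1-2p_x$, $p_x-\sigma_x\epsilon$, $p_x+\sigma_x\epsilon$. From each $y_c$ it moves to $y_4$.
\end{itemize}
Since $p_{x+1}-p_x\ge2\epsilon$, all three arms are monotone restart arms for every choice of signs.

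Maximizing the return means minimizing the total cost of the passive arms. At time 2 it is best to activate the most costly arm. Let $C_2$ and $C_3$ be the costs of arms 2 and 3 after a passive step. Given $x$, the least expected total cost after each first action is
\begin{align*}
\text{activate arm 1:}&\quad2+\E\min\{C_2,C_3\}=2+4p_x+\sigma_x\epsilon,\\
\text{activate arm 2:}&\quad2+\E\min\{2,C_3\}=2+4p_x\le3,\\
\text{activate arm 3:}&\quad2+\E\min\{2,C_2\}=7/2 .
\end{align*}
The optimal first action therefore identifies $\sigma_x$, and any other action loses at least $\epsilon/4$ in return. The relative entropy between the two versions of row $x$ is
\[
2\epsilon\log\frac{p_x+\epsilon}{p_x-\epsilon}\le\frac{4\epsilon^2}{p_x-\epsilon}\le64\epsilon^2 .
\]
The testing bound gives $\R^*(K)\ge K\epsilon/16=\sqrt{MK}/256$. \qed

\subsubsection{Proof of Theorem~\ref{thm:nec}}
In both parts arm 2 has one state and no reward, so its index is $0$. The reward of arm 1 does not depend on the action.

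1) Arm 1 starts uniformly on $[M]$, where the reward is $0$. It has three further states $y_0,y_{1/2},y_1$, with rewards $0,\frac12,1$. The passive action moves $x\in[M]$ to $y_1$ with probability $\frac12+\sigma_x\epsilon$, and to $y_0$ otherwise. All other transitions lead to $y_{1/2}$.

This is an indexable restart arm, with index $-\beta\sigma_x\epsilon$ at $x$ and index $0$ at the other three states. Each passive set contains all three of those states or none, so there are at most $2^{M+1}$ passive sets. The Whittle index policy leaves arm 1 passive at time 1 exactly when $\sigma_x=1$, and the other choice loses $\epsilon$. The relative entropy is $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le64\epsilon^2$. The testing bound gives $\R(K)\ge K\epsilon/4=\sqrt{MK}/64$.

2) Arm 1 starts at the root of a binary tree of depth $H-2$, and action $a$ moves it to child $a$. One leaf, chosen uniformly, leads under both actions to a prize state of reward $1$. The prize state and all other leaves lead to an absorbing state. All other rewards are $0$.

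Consider an internal node on the path to the chosen leaf, $j$ steps from the prize. Let $a_1$ and $a_0$ be the discounted numbers of active and passive steps from this node to that leaf. Relative to always taking the action favored by $\lambda$, following the path gains $\beta^j-\lambda a_1$ if $\lambda\ge0$, and $\beta^j-|\lambda|a_0$ if $\lambda\le0$. So if the next step on the path is active, passivity is optimal exactly when $\lambda\ge\beta^j/a_1$. If it is passive, passivity is optimal exactly when $\lambda\ge-\beta^j/a_0$. At every other state, passivity is optimal exactly when $\lambda\ge0$.

The arm is therefore indexable, and the Whittle index policy collects the prize in every episode. Each of the $2^{H-2}$ models has at most $H$ passive sets, so we may take $d\le2H$. A learner tests one leaf per episode, and finds the chosen leaf within $k$ episodes with probability at most $k/2^{H-2}$. For $k\le2^{H-3}$ its expected return in episode $k$ is thus at most $1/2$. \qed

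\begin{thebibliography}{99}
\bibitem{glazebrook} K.~D. Glazebrook, D.~Ruiz-Hernandez, and C.~Kirkbride, ``Some indexable families of restless bandit problems,'' \emph{Adv. Appl. Prob.}, vol.~38, 2006.
\bibitem{borkar} V.~S. Borkar, G.~S. Kasbekar, S.~Pattathil, and P.~Y. Shetty, ``Opportunistic scheduling as restless bandits,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, 1999.
\bibitem{whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Prob.}, vol.~25A, 1988.
\bibitem{AM} N.~Akbarzadeh and A.~Mahajan, ``On learning Whittle index policy for restless bandits with scalable regret,'' arXiv:2202.03463, 2022.
\bibitem{JT} Y.~H. Jung and A.~Tewari, ``Regret bounds for Thompson sampling in episodic restless bandit problems,'' in \emph{NeurIPS}, 2019.
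\bibitem{JAT} Y.~H. Jung, M.~Abeille, and A.~Tewari, ``Thompson sampling in non-episodic restless bandits,'' arXiv:1910.05654, 2019.
\bibitem{GGK} N.~Gast, B.~Gaujal, and K.~Khun, ``Learning algorithms for Markovian bandits: Is posterior sampling more scalable than optimism?'' arXiv:2106.08771, 2021.
\bibitem{UCW} K.~Wang, L.~Xu, A.~Taneja, and M.~Tambe, ``Optimistic Whittle index policy: Online learning for restless bandits,'' arXiv:2205.15372, 2022.
\bibitem{WZWX} T.~Wu, M.~Zurek, W.~Wang, and Q.~Xie, ``Lyapunov-based sample complexity analysis for weakly-coupled MDPs,'' arXiv:2606.14095, 2026.
\bibitem{review} J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.
\bibitem{AMrestart} N.~Akbarzadeh and A.~Mahajan, ``Restless bandits with controlled restarts: Indexability and computation of Whittle index,'' in \emph{Conf. Decision Control}, 2019.
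\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``Approximate planning in large POMDPs via reusable trajectories,'' in \emph{NeurIPS}, 1999.
\bibitem{JLRSS} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, and N.~Srebro, ``When is agnostic reinforcement learning statistically tractable?'' in \emph{NeurIPS}, 2023.
\bibitem{RVR} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{DVR} S.~Dong and B.~Van Roy, ``An information-theoretic analysis for Thompson sampling with many actions,'' in \emph{NeurIPS}, 2018.
\bibitem{HL} B.~Hao and T.~Lattimore, ``Regret bounds for information-directed reinforcement learning,'' arXiv:2206.04640, 2022.
\bibitem{MPZA} A.~Moradipari, M.~Pedramfar, M.~Shokrian Zini, and V.~Aggarwal, ``Improved Bayesian regret bounds for Thompson sampling in reinforcement learning,'' arXiv:2310.20007, 2023.
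\bibitem{AAV} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{NeurIPS}, 2018.
\bibitem{GROS} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund, ``Chained information-theoretic bounds and tight regret rate for linear bandit problems,'' arXiv:2403.03361, 2024.
\bibitem{AGR} J.~Anselmi, B.~Gaujal, and L.-S. Rebuffi, ``Reinforcement learning in a birth and death process: Breaking the dependence on the state space,'' in \emph{NeurIPS}, 2022.
\bibitem{GHTZ} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang, ``Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem,'' in \emph{COLT}, 2021.
\bibitem{ORVR} I.~Osband, D.~Russo, and B.~Van Roy, ``(More) efficient reinforcement learning via posterior sampling,'' in \emph{NeurIPS}, 2013.
\bibitem{OVR} I.~Osband and B.~Van Roy, ``Posterior sampling for reinforcement learning without episodes,'' arXiv:1608.02731, 2016.
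\bibitem{nummelin} E.~Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, 1978.
\bibitem{gittins} J.~C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy. Statist. Soc. B}, vol.~41, 1979.
\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
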